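# Tight Complexity Bounds for Batch Active Learning in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch active learner requests $\lambda$ labels per iteration. Rolet and Teytaud proved that, under a packing assumption, the speed-up over sequential learning is logarithmic for large $\lambda$. They also gave one class of VC-dimension $V$ for which it is linear until $\lambda=V$. We determine the speed-up at every batch size for every class of finite star number, that is, for every class that can be learned from an unlabeled pool with $O(\log(1/\epsilon))$ labels under all distributions.

For such a class, any distribution and small $\epsilon$, we show that $O(\lceil\log(1/\epsilon)/\log(1+\lambda/V)\rceil)$ iterations suffice, with an absolute constant. Under the packing assumption this is optimal for all $\lambda$. Without that assumption, the worst case over distributions is given by the same formula, with $V$ replaced by a combinatorial dimension $r\le V$. The speed-up is then of order $r\log(1+\lambda/r)$.

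## 1 Introduction

When labels are expensive and $\lambda$ of them can be computed in parallel, the cost of an active learner is its number of iterations. Let $L_\lambda(\epsilon)$ be the number of iterations needed to reach error $\epsilon$. The ratio $L_1(\epsilon)/L_\lambda(\epsilon)$ is the *speed-up*.

Rolet and Teytaud [16] considered classes of VC-dimension $V$ whose packing numbers are at least $(M/\epsilon)^{cV}$. They proved a lower bound on $L_\lambda(\epsilon)$ of order $\log(1/\epsilon)/\log\lambda$, and showed by simulation that a speed-up of order $\log\lambda$ is always available. Even when $L_1(\epsilon)$ has the best possible order $V\log(1/\epsilon)$, these two bounds are a factor $V$ apart. They obtained a linear speed-up for one class, where learning splits into $V$ independent binary searches, and did not treat intermediate batch sizes.

We close this gap for all classes of finite star number. The main step is a method for running many dependent binary searches together while querying only a few of them per iteration. The plan is as follows:

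- Section 2 defines the model;
- Section 3 proves a lower bound, the matching upper bound (Theorem 2, our main result), and a formula for the worst case over distributions;
- Section 4 gives examples, one of which shows that optimal sequential learning does not by itself imply a linear speed-up;
- Section 5 discusses what remains open.

### State of the art

**Classification.** The logarithm of the packing number is a lower bound on the number of labels [13]. Hanneke and Yang [10] introduced the star number $s$. They showed that pool-based learning takes $O(s\log(1/\epsilon))$ labels under every distribution, and $\Omega(\min\{s,1/\epsilon\})$ labels under some. Black et al. [2] made the dependence on $s$ additive for decision stumps, by sharing sequential queries among several binary searches. Recently, Zhou, Rong and Lin [19] proved that any $N$ concepts of star number $s$ can be told apart with $\log_2N+O_s(1)$ sequential queries. The leading term for $\lambda=1$ is therefore known, and our contribution concerns $\lambda>1$.

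**Batch active learning for classification.** Bshouty [3] proved limits on the parallel learning of formulas, and Gentile, Wang and Zhang [8] studied batches under label noise. For noiseless learning of a general class of finite star number, the best bounds we know how to obtain from earlier work are the following two.

- Applying the simulation of [16] to [19] gives order $V\log(1/\epsilon)/\log(1+\lambda)$ iterations.
- Sampling each batch from the region of disagreement [4, 10, 18] gives order $\log(1/\epsilon)/\log(1+\lambda/s)$ iterations.

The star number can be arbitrarily large for a given $V$. At $\lambda=V$, the better of these bounds exceeds the lower bound by a factor of order $\min\{V/\log V,\ s/V\}$. Theorem 2 removes this factor.

## 2 Framework

Logarithms are in base 2, and $[t]=\{1,\dots,t\}$. Implied constants are absolute unless stated otherwise.

Let $\mathcal F\subseteq\{0,1\}^D$ be a class of concepts with VC-dimension $V\ge1$, satisfying the usual measurability conditions. Let $P$ be a distribution on $D$, and put $\mathbf d(f,g)=P(f\ne g)$. Throughout, $0<\epsilon\le1/2$ and $h=\log(1/\epsilon)$.

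As in [16], an algorithm is deterministic, knows $\mathcal F$ and $P$, and is not charged for computation. In each iteration it obtains the labels given by an unknown target in $\mathcal F$ to at most $\lambda$ points of its choice. We let $L_\lambda(\epsilon)$ be the least $R$ such that some algorithm always outputs, after $R$ iterations, a concept within distance $\epsilon$ of the target. The *version space* is the set of concepts consistent with the answers so far. A point is *determined* if all these concepts give it the same label.

Let $pack(\epsilon)$ be the largest number of concepts with pairwise distances greater than $2\epsilon$. Up to the value of $M$, the packing assumption of [16] is that, for some $c,M>0$,

$$\forall\epsilon,\qquad pack(\epsilon)\ge(M/\epsilon)^{cV}.\tag{1}$$

The *star number* $s$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and concepts $f_0,\dots,f_k$ such that, for $i,j\in[k]$, we have $f_i(x_j)\ne f_0(x_j)$ exactly when $i=j$. Shattered sets have this property, so $V\le s$.

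## 3 Packing Numbers, Star Numbers and Batch Active Learning

We begin with the counting argument of [16], using the sharp form of Sauer's lemma.

**Theorem 1 (Lower bound).** *For all $\lambda\ge1$,*

$$L_\lambda(\epsilon)\ge\frac{\log pack(\epsilon)}{2V\log(1+\lambda/V)}.\tag{2}$$

**Proof:** A batch has at most $2^\lambda$ possible answers if $\lambda\le V$, and at most $(e\lambda/V)^V$ otherwise. In both cases this is at most $(1+\lambda/V)^{2V}$. Two targets at distance greater than $2\epsilon$ must produce different sequences of answers. □

The main result is a converse.

**Theorem 2 (Upper bound for every batch size).** *Let $\mathcal F$ have star number $s<\infty$, and let $P$ be arbitrary. Let $v=V$, or let $v\ge1$ be any real number with $pack(\epsilon)\le\epsilon^{-v}$. Then, for all $\lambda\ge1$,*

$$L_\lambda(\epsilon)=O\left(\frac{\log(1/\epsilon)}{\log(1+\lambda/v)}+\left\lceil\frac s\lambda\right\rceil s\log(2s)\right).\tag{3}$$

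*If $\log(1/\epsilon)\ge s^2\log(2s)$, the second term can be replaced by $1$.*

**Remark.** Suppose that Eq. 1 holds, that $\epsilon\le M^2$ and that $\log(1/\epsilon)\ge s^2\log(2s)$. Theorems 1 and 2 then give

$$L_\lambda(\epsilon)=\Theta\left(\left\lceil\frac{\log(1/\epsilon)}{\log(1+\lambda/V)}\right\rceil\right)\qquad\text{for all }\lambda\ge1,\tag{4}$$

with constants depending only on $c$.

The proof has three parts. We reduce exact learning on a finite set to a number of binary searches that depends only on $s$. We then run these searches together. Finally, we choose the finite set.

In Sections 3.1 and 3.2, $S$ is a set of at most $n$ points, and $\mathcal G\subseteq\{0,1\}^S$ is a class of $N$ concepts with star number at most $s$.

### 3.1 Reduction to Binary Searches

The first lemma collects known facts [10, 18].

**Lemma 1.**

*(a) For all $g\in\mathcal G$ and $E\subseteq S$, there is $Z\subseteq E$ with $|Z|\le s$ such that every concept agreeing with $g$ on $Z$ agrees with $g$ on $E$.*

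*(b) There is an absolute constant $C_1\ge4$ with the following property. For every measure $\mu$ on $S$ of total mass at most $1$ and every $\eta\in(0,1/2]$, there is a set of at most $C_1s\eta^{-1}\log(1/\eta)$ points whose labels, whatever the target, leave undetermined a set of mass at most $\eta$.*

**Proof:** (a) Take a minimal $Z\subseteq E$ with the stated agreement property. For each $x\in Z$, some concept agrees with $g$ on $Z\setminus\{x\}$ but not at $x$. Hence $|Z|\le s$.

(b) We may assume that $\mu$ is a probability. Draw $m=\lfloor C_1s\eta^{-1}\log(1/\eta)\rfloor$ independent points from $\mu$. By (a), for any target, the undetermined set is the one defined by at most $s$ of the labeled draws. It contains none of the other draws. A union bound over the indices and labels of the defining draws shows that some target leaves mass greater than $\eta$ with probability at most $(2em/s)^se^{-\eta(m-s)}$. This is less than $1$ when $C_1$ is large enough. □

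A *list* is a possibly empty sequence $z_1,\dots,z_\ell$ of distinct points of $S$. We extend it by a dummy point $z_0$, always labeled 1, and by dummy points $z_j$ for $j>\ell$, always labeled 0. A *descent* of $f$ is an index $j$ with $f(z_j)=1$ and $f(z_{j+1})=0$. Every concept has a descent. It is *monotone* on the list if it has only one.

**Lemma 2.** *There are $K$ lists, with $\log(2K)=O(s\log(2s))$, and sets $Z_{\tau,j}\subseteq S$ of size at most $s$, with the following property. Each $f\in\mathcal G$ is the only concept with its labels on $\bigcup_\tau Z_{\tau,j_\tau(f)}$. Here $\tau$ ranges over the lists on which $f$ is monotone, and $j_\tau(f)$ is the descent of $f$ on list $\tau$.*

**Remark.** The layers in the proof, and the treatment of two consecutive layers, come from the chain templates of Atminas [1]. His partition theorem has a doubly exponential bound. Our weaker conclusion needs only $2^{O(s\log(2s))}$ lists, which keeps the second term of Eq. 3 polynomial.

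**Proof:** Form a bipartite digraph with sides $\mathcal G$ and $S$. It has an arc $f\to x$ if $f(x)=1$, and an arc $x\to f$ otherwise. For $y\in\{0,1\}$, a *$y$-matching* is a family of pairs $(f_i,x_i)$ such that $f_i(x_j)=y$ exactly when $i=j$. For a vertex set $W$, let $\nu(W)$ be the sum of the largest sizes of a 0-matching and of a 1-matching in $W$. A matching of size $k$ gives a star of size $k-1$, so $\nu(W)\le2s+2$. We use two observations.

- **(A)** For an arc $p\to p'$ in $W$, put $W(p,p')=\{\xi\in W:\ p'\to\xi\text{ or }\xi\to p\}$. Then $\nu(W(p,p'))\le\nu(W)-1$. Indeed, the pair formed by $p$ and $p'$ extends every 1-matching of this set if $p$ is a concept, and every 0-matching if $p$ is a point.
- **(B)** Let $X\subseteq W$ lie on one side, and let $Q\subseteq W$ be a minimal set containing an in-neighbor of every vertex of $X$. Each member of $Q$ has a private out-neighbor in $X$. These pairs form a matching, so $|Q|\le\nu(W)$. The same holds with the directions reversed.

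Call a vertex set a *staircase* if it induces no directed cycle. A staircase $X$ *settles* a pair $(f,x)$ if $f\in X$ and every concept of $X$ that agrees with $f$ on the points of $X$ also agrees with $f$ at $x$.

We prove by induction on $k$ that, if $\nu(W)\le k$, then at most $\kappa_k=10^kk!$ staircases contained in $W$ settle all pairs in $W$. If $W$ contains no pair, as happens when $k=0$, there is nothing to prove.

*Layers.* We build nonempty layers $X_1,X_2,\dots$, with concepts in the odd layers and points in the even ones. Put $X_0=\emptyset$. Given $X_0,\dots,X_i$, let $W'$ be the set of unused vertices of $W$.

- If some vertices of $W'$ have an in-neighbor in $X_i$, they form $X_{i+1}$.
- Otherwise, if $W'$ has vertices on the required side, choose one of them with the fewest out-neighbors in $W'$. It forms the layer $X_{i+1}$, which we call a *root*.
- Otherwise stop, and put $Y=W'$. Later layers are taken to be empty.

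Every arc leaving $X_i$ ends in a layer of index at most $i+1$. Thus arcs between nonconsecutive layers go from the later layer to the earlier one. The set $Y$ lies on one side, and every arc of $W$ that meets $Y$ leaves it.

*Consecutive layers.* We claim that at most $k\kappa_{k-1}$ staircases inside $X_i\cup X_{i+1}$ settle all the pairs of this set. If either layer is a root, their union is itself a staircase. Otherwise $i\ge2$, and there are two cases.

Suppose that $X_{i-1}$ is not a root. Take a minimal $Q\subseteq X_{i-1}$ containing an in-neighbor of every vertex of $X_i$. For each $p'\in Q$, choose $p\in X_{i-2}$ with $p\to p'$. Every vertex of $X_{i+1}$ has an arc to $p$. So every pair in $X_i\cup X_{i+1}$ lies in one of these sets $W(p,p')$.

Suppose that $X_{i-1}=\{p'\}$ is a root, chosen from the unused set $W'$. Then $X_i$ is the set of out-neighbors of $p'$ in $W'$. A vertex $\xi\in X_{i+1}$ has at least $|X_i|$ out-neighbors in $W'$, and some vertex of $X_i$ is not among them. Hence $\xi\to p\to p'$ for some $p\in W'$. Take a minimal set $Q$ of such vertices $p$ serving all of $X_{i+1}$. Again, every pair lies in one of the sets $W(p,p')$.

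In both cases $|Q|\le k$ by (B). By (A), the induction hypothesis applies to the intersection of each $W(p,p')$ with $X_i\cup X_{i+1}$. This proves the claim.

*Gluing.* Let $i$ be odd. The concepts of $X_i$ agree on every point of $W$ outside $X_{i-1}\cup X_{i+1}$, so the staircase $X_i$ settles the corresponding pairs. Hence all pairs $(f,x)$ in $W$ with $f\in X_i$ are settled by staircases

$$X_{i,1},\dots,X_{i,u}\subseteq X_{i-1}\cup X_i\cup X_{i+1},\qquad u=1+2k\kappa_{k-1},$$

some of which may be empty. For $a\in\{1,3,5\}$ and $j\in[u]$, take the union of the pieces

$$X_{a,j},\ X_{a+3},\ X_{a+6,j},\ X_{a+9},\ \dots$$

All arcs between different pieces go backward, so this union is a staircase. Concepts of $X_{i,j}$ label $X_{i+3}$ by 0, while concepts of later pieces label it by 1. The layer $X_{i+3}$ is nonempty whenever such later concepts exist. The union therefore settles every pair settled by one of its pieces. Finally, $Y$ is a staircase that settles the pairs with $f\in Y$. We have used $3u+1\le\kappa_k$ staircases, which completes the induction.

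*Lists.* Apply this result to the whole digraph. Order the vertices of each staircase $\tau$ so that all its arcs go backward, and let its points, in this order, form list $\tau$. Its concepts are monotone on that list.

Consider the concepts of staircase $\tau$ with descent $j$. Let $E\subseteq S$ be the set on which they all agree, and obtain $Z_{\tau,j}$ by applying Lemma 1(a) to $E$ and one of them. If there are no such concepts, put $Z_{\tau,j}=\emptyset$. If $\tau$ settles $(f,x)$, then every concept of $\mathcal G$ agreeing with $f$ on $Z_{\tau,j_\tau(f)}$ agrees with $f$ at $x$. Every pair is settled, so the lemma follows. □

### 3.2 Running the Searches Together

There may be far more lists than queries in a batch. We shall query a few lists and use one concept to predict the answers on all the others. The next lemma, a form of Dasgupta's pair-splitting argument [5], controls these predictions.

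**Lemma 3.** *Let $U$ be a finite set with positive weights $w$, and attach a vector $(a_\tau(g))_\tau$ to each $g\in U$. Let $\pi$ be a probability on the indices $\tau$, and let $\delta\in(0,1)$. Call $g$ and $g'$ far if $\pi\{\tau:a_\tau(g)\ne a_\tau(g')\}>\delta$.*

*For every integer $b\ge1$, there are at most $b$ indices with the following property. If $U$ is split into cells according to the entries at these indices, then every cell $\Gamma$ has a center $g_\Gamma\in\Gamma$ with*

$$w(\{g\in\Gamma:\ g\text{ is far from }g_\Gamma\})\le e^{-\delta b/2}\,w(U).$$

**Proof:** Draw $b$ indices independently from $\pi$. A far pair stays in one cell with probability at most $e^{-\delta b}$. For some draw, therefore, the sum of $w(g)w(g')$ over the ordered far pairs sharing a cell is at most $e^{-\delta b}w(U)^2$. By averaging, each cell $\Gamma$ has a center for which the weight in question is at most $e^{-\delta b}w(U)^2/w(\Gamma)$. That weight is also at most $w(\Gamma)$. Take the geometric mean of the two bounds. □

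Wrong predictions will be absorbed by backtracking, as in the noisy binary search of Feige et al. [6]. Multiplicative weights [15] will bound the number of concepts for which the predictions are often wrong.

**Lemma 4.** *Given any $K$ lists and an integer $q$ with $2\le q\le2\lambda$, a descent of the target on every list can be found in*

$$O\left(\frac{\log(n+1)}{\log q}+\frac{q\log N}{\lambda}+\left\lceil\frac s\lambda\right\rceil\log(2K)\right)\tag{5}$$

*iterations.*

**Proof:** Set

$$\delta=\tfrac1{32},\qquad b=4096\lceil\lambda/q\rceil,\qquad T=2\lceil s/\lambda\rceil,\qquad H=\lceil\log_q(n+1)\rceil.$$

*Search trees.* Give each list a tree of index intervals, with root $[0,q^H]$. An interval of length greater than 1 has its $q$ equal parts as children. An interval of length 1 has one child, a copy of itself.

A node $[j,j']$ is *good* for $g$ if $g(z_j)=1$ and $g(z_{j'})=0$, and *bad* otherwise. The root is good, every good node has a good child, and a good node of depth at least $H$ gives a descent. A node is *certified* if it is good for every concept in the version space.

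Each list $\tau$ keeps a certified *base* $\beta_\tau$, initially the root. Let $d_\tau$ be its depth, and call the list *active* if $d_\tau<H$. Each active list also has a token that moves in its tree. The *advice* $a_\tau(g)$ of a concept $g$ is defined as follows. If the token's node is good for $g$, move to its leftmost child that is good for $g$. Otherwise move to its parent. This advice depends on at most $q+1$ labels.

We repeat the following block while some list is active.

> **Algorithm 1** (one block of the simultaneous search)
>
> 1. Give every concept of the version space weight 1. Put each token on its base. On the active lists, let $\pi(\tau)$ be proportional to $4^{(H-d_\tau)/T}$.
> 2. Repeat $T$ times:
>    - Apply Lemma 3 to the version space and the advice vectors.
>    - Query the labels that determine the target's advice on the selected lists. This identifies its cell $\Gamma$.
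>    - Move **all** tokens according to the advice of $g_\Gamma$.
>    - Multiply by $e^{\delta b/2}$ the weight of every remaining concept that was far from $g_\Gamma$ in this application of Lemma 3.
> 3. Let $\beta_{\tau,i}$ be the node $i$ levels below $\beta_\tau$ on the path to the token, if there is one. Consider a random pair $(\tau,i)$, with $\tau\sim\pi$ and $i$ independently uniform in $\{T/2+1,\dots,T\}$. For $x\in S$, let $\mu(x)$ be half the probability that $x$ is an endpoint of $\beta_{\tau,i}$. Query the set given by Lemma 1(b) with $\eta=1/8$.
> 4. For each list having a certified node $\beta_{\tau,i}$ with $i>T/2$, make such a node its new base.

The base is good for every center, so no token moves above its base. Each repetition in step 2 uses at most $b(q+1)=O(\lambda)$ queries, chosen together. Step 3 uses $O(s)$ queries. A block therefore takes $O(T)$ iterations.

Call a block *successful* if the lists that change their base have $\pi$-mass at least $1/2$. We count the two kinds of block separately.

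*Successful blocks.* Let $\Psi$ be the sum of $4^{(H-d_\tau)/T}$ over the active lists. Initially $\Psi=K4^{H/T}$. It never increases, and it exceeds 1 while some list is active. When a base changes, its term is at least halved or disappears. A successful block thus multiplies $\Psi$ by at most $3/4$. There are $O(\log(2K)+H/T)$ such blocks.

*Unsuccessful blocks.* Suppose that some concept $g$ is in the version space at the end of a block, and was far from the center in at most $\delta T$ repetitions. We show that the block is successful.

Let $e_\tau$ be the number of moves of token $\tau$ that did not follow the advice of $g$. A far repetition contributes at most 1 to $\mathbb E_\pi e_\tau$, and any other contributes at most $\delta$. Hence $\mathbb E_\pi e_\tau\le2\delta T$.

Consider the path from the base, excluded, to the token. Define its score as the number of its nodes that are good for $g$ minus the number that are bad. Following the advice of $g$ adds a good node or removes a bad one, so it raises the score by 1. Any other move lowers the score by at most 1. The final path therefore has at least $T-2e_\tau$ good nodes. So $\beta_{\tau,i}$ is missing or bad for at most $2e_\tau$ values of $i\in[T]$.

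For the random pair of step 3, it follows that $\beta_{\tau,i}$ is missing or bad for $g$ with probability at most $4\delta T/(T/2)=1/4$. After step 3, it has an undetermined endpoint with probability at most $2\eta=1/4$. With probability at least $1/2$, it is thus good for $g$ and has both endpoints determined. Since $g$ is in the version space, such a node is certified, and the block is successful.

Now let an unsuccessful block take the version space from $U$ to $U'$. By what we have just shown, every concept of $U'$ has final weight at least $e^{\delta^2bT/2}$. By Lemma 3, the total weight of the version space at most doubles in each repetition. Since $b\ge4096$,

$$|U'|\le2^Te^{-bT/2048}\,|U|\le2^{-bT/4096}\,|U|.$$

The version space is never empty, so there are at most $4096\log N/(bT)$ unsuccessful blocks. Multiplying the two counts by $O(T)$ gives Eq. 5. □

### 3.3 Proof of Theorem 2

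*The pool.* The sets $\{f\ne g\}$, for $f,g\in\mathcal F$, form a family of VC-dimension $O(V)$. By the relative approximation theorem [14, 11], there is a sample of $n=\Theta(Vh/\epsilon)$ points, with $n\ge V$, whose empirical measure $P_n$ satisfies

$$|P_n(E)-P(E)|\le\tfrac12\max\{P(E),\epsilon\}$$

for every set $E$ of this family. Let $S$ be the set of sample points, let $\mathcal G$ be the restriction of $\mathcal F$ to $S$, and put $N=|\mathcal G|$. Concepts that agree on $S$ are within distance $\epsilon/2$. It therefore suffices to identify the target in $\mathcal G$. Also, $pack(\epsilon)\le N$. We claim that

$$\log(n+1)=O(h+\log(2s)),\qquad\log N=O(vh+s\log(2s)).\tag{6}$$

The first bound follows from $V\le s$. For $v=V$, the second follows from Sauer's lemma, $N\le(en/V)^V$.

Suppose instead that $pack(\epsilon)\le\epsilon^{-v}$. A maximal packing covers $\mathcal F$ by at most $\epsilon^{-v}$ balls of radius $2\epsilon$. In a ball with center $g$, each set $\{x\in S:f(x)\ne g(x)\}$ has at most $3\epsilon n$ points. Take a minimal subfamily of these sets with the same union. Each of its members has a private point, and these points form a star centered at $g$. The union therefore has at most $3s\epsilon n=O(s^2h)$ points. Applying Sauer's lemma in each ball gives

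$$\log N\le vh+V\log(1+3s\epsilon n).$$

Since $s\log h\le s\log s+h$, Eq. 6 follows.

*The searches.* Take the lists of Lemma 2. Put $\rho=\lambda/v$ and apply Lemma 4 with $q=1+\lceil\sqrt\rho\,\rceil$. Then $2\le q\le2\lambda$, and

$$\log q\ge\tfrac12\log(1+\rho),\qquad\frac q\rho\le\frac{2+\sqrt\rho}{\rho}=O\left(\frac1{\log(1+\rho)}\right).$$

Together with Eq. 6, these inequalities show that Eq. 5 is within the bound of Eq. 3. We now know a descent $j_\tau$ of the target on each list.

*Identification.* The set $Z=\bigcup_\tau Z_{\tau,j_\tau}$ has at most $sK$ points. Apply Lemma 1(b) repeatedly, with $\eta=1/2$ and $\mu$ uniform on the undetermined points of $Z$. All of $Z$ is determined after $O(\lceil s/\lambda\rceil\log(2sK))$ iterations. On each list where the target is monotone, $j_\tau$ is its only descent. By Lemma 2, the target is therefore identified. This proves Eq. 3.

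*Small $\epsilon$.* Suppose that $h\ge s^2\log(2s)$. If $\lambda\le(C_1s)^2$, then $\lceil s/\lambda\rceil\log(1+\lambda)=O(s)$. The second term of Eq. 3 is then $O(h/\log(1+\lambda))$, and the first term absorbs it.

If $\lambda>(C_1s)^2$, the set of Lemma 1(b) with $\eta=\lambda^{-1/4}$ fits in one batch. Use it repeatedly, with $\mu$ uniform on the undetermined points of $S$. This identifies the target in at most $1+4\log n/\log\lambda=O(1+h/\log(1+\lambda))$ iterations. □

### 3.4 Where the Linear Speed-up Ends

Without Eq. 1, the linear regime may end before $\lambda=V$. We locate its end for the worst-case complexity $\Lambda_\lambda(\epsilon)=\sup_PL_\lambda(\epsilon)$.

A *$(k,t)$-grid* consists of concepts $g_a$, for $a\in[t]^k$, and points $x_{i,j}$, for $i\in[k]$ and $j\in[t-1]$, such that $g_a(x_{i,j})=1$ exactly when $a_i>j$. It represents $k$ independent binary searches, and is a finite form of the ird-patterns of model theory [17]. The *grid dimension* $r$ of $\mathcal F$ is the largest $k$ such that $(k,t)$-grids exist for all $t$. Taking $t=2$ shows that $r\le V$.

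**Theorem 3 (Linear speed-up until $\lambda=r$, logarithmic afterwards).** *Let $\mathcal F$ be infinite, with finite star number. Then $r\ge1$, and there is $\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and all $\lambda\ge1$,*

$$\frac{\log(1/(2\epsilon))}{\log(1+\lambda/r)}\le\Lambda_\lambda(\epsilon)\le C\left\lceil\frac{\log(1/\epsilon)}{\log(1+\lambda/r)}\right\rceil,\tag{7}$$

*where $C$ is an absolute constant.*

**Remark.** The lower bound allows queries anywhere in $D$. The upper bound queries only points of a sample from $P$.

**Proof:** *Upper bound.* We first show that the number $N$ of restrictions of $\mathcal F$ to any $n$ points satisfies

$$N\le(n+1)^r\,2^{O_{\mathcal F}(\sqrt{\log(n+1)})}.\tag{8}$$

Apply Lemma 2, and group the restrictions by the set of lists on which they are monotone. There are at most $2^K$ groups. Within a group, at most $2^{sK}$ concepts have the same vector of descents on these lists. It therefore suffices to bound the set $A$ of descent vectors of one group.

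Fix $t\ge2$ such that there is no $(r+1,t)$-grid. Call $B\subseteq\{0,\dots,n\}^k$ *full* if each axis has $t$ disjoint intervals such that $B$ meets all $t^k$ product boxes. For $k=0$, full means nonempty. No projection of $A$ on $r+1$ coordinates is full, because list points separating the intervals would give an $(r+1,t)$-grid. If $r$ were 0, each coordinate of $A$ would take fewer than $t$ values. Then $N$ would be bounded and $\mathcal F$ would be finite. So $r\ge1$.

Let $\ell=\lceil\sqrt{\log(n+1)}\,\rceil$, and write coordinates with $\ell$ digits in base $2^\ell$. Define $\chi_0=0$ and $\chi_k=t^\ell+\ell\,2^{\ell t}\chi_{k-1}$. We claim that there is a palette of at most $\chi_k$ colors, each tagged with an axis, with the following property. Every non-full $B\subseteq\{0,\dots,n\}^k$ can be colored so that no two points of the same color differ only along the axis of that color.

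For $k=0$ the set is empty. For $k\ge1$, write its points as $(x,y)$, where $y$ is the last coordinate. Let $p$ be a string of fewer than $\ell$ digits, and let $\Delta$ be a set of $t$ digits. Define $B_{p,\Delta}$ as the set of $x$ such that, for every $\theta\in\Delta$, some $(x,y')\in B$ has $y'$ beginning with $p\theta$. This set is not full, since otherwise $B$ would be. Color it by induction.

- If $x\in B_{p,\Delta}$ for some prefix $p$ of $y$ and some $\Delta$, choose one such pair. Color $(x,y)$ by the length of $p$, the set $\Delta$ and the color of $x$ in $B_{p,\Delta}$, keeping the axis of the latter. Two points with the same color and the same $y$ use the same $B_{p,\Delta}$, so the property is inherited.
- For fixed $x$, the remaining values $y$ form a digit tree with fewer than $t$ branches at each node. There are at most $t^\ell$ of them. Give them distinct colors, from $t^\ell$ further colors tagged with the last axis.

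This proves the claim.

Now color each point of $A$ by the colors of all its projections on $r+1$ coordinates. This uses $2^{O_{\mathcal F}(\ell)}$ colors. In a color class, among any $r+1$ coordinates, one is a function of the other $r$. We can therefore discard coordinates one at a time, without merging points, until at most $r$ remain. Each color class has at most $(n+1)^r$ points, and Eq. 8 follows.

For the pool of Section 3.3, Eq. 8 gives $pack(\epsilon)\le N\le\epsilon^{-r-o(1)}$, uniformly in $P$. Theorem 2 with $v=2r$ yields the upper bound.

*Lower bound.* We use three known results.

- Suppose a finite bipartite graph and its bipartite complement have no induced matching of size $s+2$. Then each side can be partitioned into a number of parts bounded in terms of $s$, so that neighborhoods are nested between any two opposite parts [1, Theorem 2.1].
- A coloring of $[t']^r$ with a fixed number of colors is constant on a product $A_1\times\dots\times A_r$ whose sides tend to infinity with $t'$ (the product Ramsey theorem [9]).
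- Every linear order on $[t']^r$ is lexicographic, up to permuting and reversing the coordinates, on a product whose sides tend to infinity with $t'$ [7].

Start with an $(r,t')$-grid, where $t'$ is very large. Apply the first result to its concepts and to one point of $D$ for each function $a\mapsto g_a(x)$ that occurs. By the second result, pass to a subgrid whose concepts lie in one part. For each part of the points, the sets $\{a:g_a(x)=1\}$ are now nested, so they are final segments of one linear order. Apply the third result to these orders in turn.

For any $t$, this gives an $(r,t)$-grid with the following property. Every $x\in D$ has a coordinate $i(x)$ and a value $\theta(x)$ such that $g_a(x)$ is constant on $\{a:a_{i(x)}<\theta(x)\}$ and constant on $\{a:a_{i(x)}>\theta(x)\}$. Let $P$ be uniform on the points of this grid, so that

$$\mathbf d(g_a,g_{a'})=\frac{\|a-a'\|_1}{r(t-1)}.$$

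An adversary keeps a box $I_1\times\dots\times I_r$ of consistent indices, initially $[t]^r$. Suppose a batch contains $\lambda_i$ queries with $i(x)=i$. The adversary removes their values $\theta(x)$ from $I_i$ and keeps the longest remaining interval. Every query of the batch then has a constant answer on the box. The quantity $|I_i|+1$ is divided by at most $\lambda_i+1$, and $\prod_i(\lambda_i+1)\le(1+\lambda/r)^r$.

If $t\ge(\lambda+1)^R$, the box is nonempty after $R$ iterations. By the inequality of arithmetic and geometric means, its opposite corners are at distance at least

$$\frac{(t+1)(1+\lambda/r)^{-R}-2}{t-1}.$$

If $R$ is smaller than the left side of Eq. 7, this exceeds $2\epsilon$ for large $t$. No output is then correct for both corners. □

For large batches, the constant in the logarithmic speed-up can be identified.

**Corollary 1.** *Under the assumptions of Theorem 3, the lower and upper limits of $\Lambda_1(\epsilon)/\Lambda_\lambda(\epsilon)$ as $\epsilon\to0$ are both $(r+o(1))\log\lambda$ as $\lambda\to\infty$.*

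**Proof:** The sequential bound $\log N+O_s(1)$ of [19] and Eq. 8 give $\Lambda_1(\epsilon)\le(r+o(1))h$. Under the uniform distribution on its points, an $(r,t)$-grid with $t=\lceil1/(2r\epsilon)\rceil$ is a packing of size $t^r$. Hence $\Lambda_1(\epsilon)\sim rh$. By Eq. 7, the upper limit is at most $r\log(1+\lambda/r)$.

For large $\lambda$, apply Lemma 1(b) repeatedly to the undetermined points of the pool, with $\eta=C_1s\log\lambda/\lambda$. Each application fits in one batch, so $\Lambda_\lambda(\epsilon)\le1+\log n/\log(1/\eta)$. Since $\log n\sim h$, the lower limit is at least $r\log(1/\eta)$. □

## 4 Examples

### 4.1 Classes Covered by the Bounds

**Linear measurements.** Let $u_1,\dots,u_k$ be distinct unit vectors spanning $\mathbb R^d$. A vector $w\in\mathbb R^d$ labels $(i,\theta)\in[k]\times\mathbb R$ by 1 when $\langle w,u_i\rangle\ge\theta$. Here $V=r=d$, while $k\le s\le2k$. For small $\epsilon$, the worst-case speed-up has order $d\log(1+\lambda/d)$, however large $k$ is.

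**Decision stumps.** The concepts $x\mapsto\mathbf 1[x_i\ge\theta]$ on $\mathbb R^d$ have $s\le2d$ and $V\ge\lfloor\log d\rfloor$. They have at most $d(n+1)$ restrictions to $n$ points, so $r=1$. For small $\epsilon$, the worst-case speed-up is logarithmic from the start, although $V$ can be large.

**Boxes.** The boxes $[0,x]\subseteq[0,1]^V$ of [16] have infinite star number when $V\ge2$. However, Section 3.3 only needs a pool that determines the target within $\epsilon$ and satisfies Eq. 6. For the uniform distribution, take $\lceil V/\epsilon\rceil$ equally spaced points on each axis. The star number on this pool is at most $2V$, so the bound of Theorem 2 holds with $v=V$ and $s=2V$.

### 4.2 Sequential Optimality Is Not Enough

In the next example, sequential learning meets the packing bound up to a constant factor, but the speed-up is logarithmic even for $\lambda\le V$. Theorem 2 therefore cannot come from a general simulation of sequential algorithms.

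**Proposition 1.** *Fix $d,\lambda\ge1$. For all large $m$ and $\epsilon=1/(4m)$, there are a class of VC-dimension at most $d+1$ and a distribution such that*

$$pack(\epsilon)\ge m^{d/2},\qquad L_1(\epsilon)\le\lceil d\log m\rceil,\qquad L_\lambda(\epsilon)\ge\frac{d\log m}{4\log(\lambda+1)}.$$

**Proof:** Index the concepts by $w\in[m]^d$. Let $P$ be uniform on the points $(i,\theta)\in[d]\times[m]$, labeled 1 when $w_i=\theta$. For each $u\in[m]^d$, add a point of mass zero, labeled 1 when $w\ge u$ lexicographically. A shattered set contains at most one added point and at most one point $(i,\theta)$ for each $i$. Binary search on the added points gives the bound on $L_1$.

Two concepts are at distance greater than $2\epsilon$ when they differ in more than $d/4$ coordinates. A Hamming ball of radius $d/4$ has at most $2^dm^{d/4}$ elements. This gives the packing bound for $m\ge16$.

Let $k=\lceil\log m/(2\log(\lambda+1))\rceil$. An adversary keeps a set $A_j$ of candidates for each $w_j$, and works in phases of $k$ iterations. During phase $i$, the coordinates before $i$ are already fixed. For a query $(j,\theta)$ with $j\ge i$, it removes $\theta$ from $A_j$. For the queries $u$ of the batch, it removes the values $u_i$ from $A_i$ and keeps the largest of the pieces into which they cut $A_i$. All answers are then constant on the remaining product. At the end of the phase it fixes $w_i$.

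For large $m$, every unfixed coordinate keeps at least $(m-\lambda dk)/(\lambda+1)^k-1\ge2$ candidates. After at most $dk/2$ iterations, two consistent targets still differ in at least $d/2$ coordinates. Their distance is at least $1/m>2\epsilon$. □

## 5 Discussion

For every infinite class of finite star number and all sufficiently small $\epsilon$, we have shown that:

- batches of size $V$ reduce the number of iterations to $O(\log(1/\epsilon))$ under every distribution, with an absolute constant;
- under the packing assumption of [16], the optimal number of iterations is given by Eq. 4 for every batch size;
- in the worst case over distributions, the speed-up has order $r\log(1+\lambda/r)$, until only a constant number of iterations remains.

The upper bounds concern noiseless labels and make no claim about running time. Classes of infinite star number, such as general halfspaces, are covered only when a suitable pool exists, as it does for boxes.

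The second term of Eq. 3 may not be optimal. A term of order $s/\lambda$ is necessary, as the class formed by the empty set and $s$ singletons shows. Whether it is sufficient for all batch sizes is left open, as is the exact leading constant in Eq. 7 for fixed $\lambda>1$.
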